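# Exact Asymptotics of Rank-Constrained Matrix Regression and the Phase Transition of Matrix Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-constrained matrix regression is typically applied when the sample size is comparable to the side lengths of the predictor matrix. In this regime, the usual methods for exact asymptotics need a convexity that the rank constraint destroys. This paper determines the limit of the minimal empirical risk for Gaussian predictors, every fixed rank, every signal strength, and a class of losses that contains the squared, Huber, redescending and logistic losses. The limit is a variational formula of Parisi type, which also locates the global minimizers. From it we obtain the sharp threshold for the existence of the maximum likelihood estimator in rank-constrained matrix logistic regression. For square rank-one classifiers and random labels, the threshold lies between 2.36 and 3.39 observations per parameter. Hence parameter counting, which predicts 2, and the Gaussian min–max formula, which predicts 4, are both incorrect.

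## 1 Introduction

Images and multichannel recordings lead to regression problems with an $m\times q$ matrix predictor and $p$ further covariates. A standard approach restricts the coefficient matrix to have rank $r$, which leaves about $r(m+q)+p$ parameters (Hung and Wang, 2013; Zhou et al., 2013). Huang, Yu, Fan and Zhang (2022) treat ordinary, robust and logistic regression in this way and bound the estimation error. Their assumptions require $n\ge mq+p$, whereas many of their experiments have $m=q=64$ and $n=500$. Other analyses allow such sample sizes but give bounds with unspecified constants (Candès and Plan, 2011; Law et al., 2021). These bounds do not say what the estimator converges to, or even when the logistic likelihood has a maximizer.

For vector predictors, both questions have exact answers. Cover (1965) showed that random labels are separable up to two observations per parameter, and Candès and Sur (2020) found the threshold for every signal strength. The risk of convex M-estimators follows from Gordon's (1985) min–max inequality and convex duality (Thrampoulidis et al., 2018). Without convexity, that inequality gives only one bound. Vilucchio et al. (2025) prove that the bound is attained under a stability condition, and Montanari et al. (2024) give upper and lower bounds for classification with a negative margin. For a related rank-constrained memory model, Giorlandino et al. (2026) derive a replica-symmetric prediction and caution that in general it is only an upper bound.

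Our approach comes from the theory of spin glasses. For a vector parameter on a sphere, the problem is the spherical perceptron, whose formula was predicted by Györgyi and Reimann (1997); see also Franz et al. (2017). We claim no priority for that special case. One half of our proof adapts the contact point argument of Mourrat (2021), and the other uses the scheme of Aizenman et al. (2003). Chen, Issa and Mourrat (2025) matched two such bounds for nonconvex Ising models, using a convexity property of the model without interactions. We also rely on the theorems of Panchenko (2013, 2018). Our entropy term is the matrix form (Ko, 2019) of the functional of Crisanti and Sommers (1992).

This paper makes three contributions. First, Theorem 1 gives the limit of the rank-constrained empirical risk. It needs no convexity, no stability condition and no lower bound on the singular values, and the fitted rank may differ from the true rank. Second, Theorem 2 extends the phase transition of Cover and of Candès and Sur to rank-constrained logistic regression. Third, Theorem 3 shows that the threshold differs from both predictions suggested by the convex theory.

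## 2 Methodology

Write $x_i=(\mathbf X_i,\mathbf z_i)\in\mathbb R^{m\times q}\times\mathbb R^p$ and $\theta=(\mathbf C,\gamma)$, with the Euclidean inner product and norm. The response $y_i$ depends on $x_i$ through $\langle x_i,\theta^*\rangle$. We study
$$
\hat\theta\in\operatorname*{argmin}_{\operatorname{rank}\mathbf C\le r}\ \frac1n\sum_{i=1}^n l(y_i,\langle x_i,\theta\rangle)+\lambda P(\theta).\tag{1}
$$
The main examples are the following.

- **Ordinary matrix regression.** Here $y_i=\langle x_i,\theta^*\rangle+\epsilon_i$ and $l(y,t)=(y-t)^2$.
- **Robust matrix regression.** The errors may be heavy-tailed, and $l$ is Huber's loss or a redescending loss such as Tukey's bisquare.
- **Matrix logistic regression.** Here $y_i\in\{\pm1\}$, $\Pr(y_i=1\mid x_i)=1/(1+e^{-\langle x_i,\theta^*\rangle})$, and $l(y,t)=\log(1+e^{-yt})$.

The predictors will be standard Gaussian. We may therefore assume that $\mathbf C^*$, of rank $r_0$, is supported on its leading $r_0\times r_0$ block, and that $\gamma^*$ is supported on its first coordinate. Every feasible $\theta$ can be written with $\mathbf C=UV^T$ and
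$$
U=\begin{pmatrix}A_1\\ \sigma_1B_1\end{pmatrix},\qquad V=\begin{pmatrix}A_2\\ \sigma_2B_2\end{pmatrix},\qquad \gamma=\begin{pmatrix}A_3\\ \sigma_3B_3\end{pmatrix}.
$$
Here $\sigma_j\in\mathbb R^{N_j\times r_j}$ has orthonormal columns, $(N_1,N_2,N_3)=(m-r_0,q-r_0,p-1)$ and $(r_1,r_2,r_3)=(r,r,1)$.

We call $s=(A_j,B_j)_{j\le3}$ the *profile* and write $\theta=\theta(s,\sigma)$. The dimension of $s$ does not grow with $n$. A profile is *normalized* if $V^TV=\mathbf I$. Every feasible $\theta$ has a normalized profile, and those with $\|\theta\|\le R_0$ form a compact set.

Put $a_s=\langle\theta,\theta^*\rangle/\|\theta^*\|$ and $G=\langle x,\theta^*\rangle/\|\theta^*\|$, both being zero if $\theta^*=0$. Two parameters with the same profile satisfy $\langle\theta,\theta'\rangle=a_s^2+\xi_s(R)$, where $R_j=\sigma_j^T\sigma_j'$ and
$$
\xi_s(R)=\big\langle A_1^TA_1+B_1^TR_1B_1,\ A_2^TA_2+B_2^TR_2B_2\big\rangle+A_3^2+B_3^2R_3-a_s^2 .\tag{2}
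$$
On positive semidefinite arguments, $\xi_s$ is nonnegative and nondecreasing. The profile determines the estimation error, since $\|\theta-\theta^*\|^2=\xi_s(\mathbf I)+(a_s-\|\theta^*\|)^2$. Problem (1) thus reduces to the study of
$$
M_n(s)=\min_\sigma\frac1n\sum_{i=1}^n l\big(y_i,\langle x_i,\theta(s,\sigma)\rangle\big).
$$

## 3 The Variational Formula

Let $(\mu_1,\mu_2,\mu_3)$ be the limit of $(m,q,p)/n$. A *scheme* $\pi$ consists of an integer $k\ge0$, numbers $0<\eta_1<\dots<\eta_k$, and $r_j\times r_j$ matrices
$$
0\preceq Q_{j,0}\preceq\dots\preceq Q_{j,k}=\mathbf I,\qquad \Delta_j\succ0,\qquad j=1,2,3 .
$$
Set $D_{j,k}=\Delta_j$ and $D_{j,b-1}=D_{j,b}+\eta_b(Q_{j,b}-Q_{j,b-1})$. The first term of the formula depends only on the dimensions:
$$
\mathcal S(\pi)=\sum_j\frac{\mu_j}2\Big[\operatorname{tr}(D_{j,0}^{-1}Q_{j,0})+\sum_{b=1}^k\frac1{\eta_b}\log\frac{\det D_{j,b-1}}{\det D_{j,b}}\Big].
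$$
The second term involves a single observation. Put $\rho_b=\xi_s(Q_{1,b},Q_{2,b},Q_{3,b})$ and $\chi=\frac d{dt}\xi_s(\mathbf I+t\Delta)|_{t=0}$. Throughout, $Z$ is an independent standard Gaussian variable. For fixed $y$, define
$$
\Phi_k(t)=\min_{t'}\Big\{l(y,t')+\frac{(t-t')^2}{2\chi}\Big\},\qquad
\Phi_{b-1}(t)=-\frac1{\eta_b}\log \mathbb E_Z\,e^{-\eta_b\Phi_b(t+\sqrt{\rho_b-\rho_{b-1}}\,Z)},\tag{3}
$$
with $\Phi_k=l(y,\cdot)$ if $\chi=0$. Finally, let
$$
\mathcal W_s(\pi)=\mathbb E\,\Phi_0(a_sG+\sqrt{\rho_0}\,Z),\qquad M(s)=\sup_\pi\{\mathcal W_s(\pi)-\mathcal S(\pi)\},\tag{4}
$$
where the expectation is over $(G,y,Z)$.

## 4 Asymptotic Theory

We state the main results in Sections 4.1 and 4.3 and outline the argument in Section 4.4. All proofs are in the Appendix.

### 4.1 Limit of the rank-constrained estimator

**Assumption 1:** The observations are i.i.d. and $x_i$ is standard Gaussian. The conditional law of $y_i$ given $x_i$ is a fixed function of $\langle x_i,\theta^*\rangle$. The nonzero singular values of $\mathbf C^*$ and the norm of $\gamma^*$ do not depend on $n$.

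**Assumption 2:** The rank $r\ge1$ is fixed and $(m,q,p)/n\to(\mu_1,\mu_2,\mu_3)\in(0,\infty)^3$. The case $p=0$ is also allowed, with the index $j=3$ omitted.

**Assumption 3:** Either $l=l_0$ or $l=l_0^2$, where $l_0(y,t)\ge0$ is Lipschitz in $t$ uniformly in $y$. In addition, $\mathbb E\,l(y,0)<\infty$.

**Theorem 1 (Limit of the rank-constrained risk).** *Under Assumptions 1–3, the following hold.*

*(a) The function $M$ is continuous, and $M_n\to M$ in probability, uniformly on compact sets of profiles.*

*(b) Let $P$ be a continuous function of the profile, and restrict (1) to $\|\theta\|\le R_0$. Then the minimal value converges in probability to the minimum of $M+\lambda P$ over normalized profiles with $\|\theta\|\le R_0$. The distance from any normalized profile of $\hat\theta$ to the set of minimizers tends to zero in probability.*

### 4.2 Discussion of Theorem 1

**Estimation error.** If all minimizing profiles have the same value of $\xi_s(\mathbf I)+(a_s-\|\theta^*\|)^2$, this value is the limit of $\|\hat\theta-\theta^*\|^2$. The restriction to a ball can be removed whenever $\hat\theta$ is bounded in probability.

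**Comparison with the convex theory.** The schemes with $k=0$ give a Moreau envelope formula of the kind known for convex M-estimators. Theorem 3 shows that these schemes do not suffice under a rank constraint.

**Penalties and covariance.** Ridge and nuclear norm penalties are functions of the profile, but the entrywise $\ell_1$ penalty is not. Predictors $\Sigma_1^{1/2}\mathbf X_i\Sigma_2^{1/2}$ with invertible $\Sigma_1,\Sigma_2$ are also covered. Indeed, the substitution $\mathbf C\mapsto\Sigma_1^{1/2}\mathbf C\Sigma_2^{1/2}$ preserves rank, and the results apply to the transformed parameter.

### 4.3 Existence of the maximum likelihood estimator

For binary responses and $\tau\ge0$, let $\mathcal W_s^\tau(\pi)$ be defined by (3) and (4) with the terminal function
$$
\Phi_k(t)=\frac{(\tau-yt)_+^2}{2\chi}.
$$
This corresponds to the loss that is $0$ if $yt\ge\tau$ and $+\infty$ otherwise. Let $\mathcal K$ be the set of normalized profiles with $\|\theta\|=1$, and put
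$$
\mathcal T=\sup_{s\in\mathcal K}\ \inf_\pi\ \frac{\mathcal S(\pi)}{\mathcal W^0_s(\pi)} .
$$

**Theorem 2 (Phase transition).** *Consider the logistic model under Assumptions 1 and 2. Each statement below holds with probability tending to one.*

*(a) If $\mathcal T<1$, the likelihood has a maximizer subject to $\operatorname{rank}\mathbf C\le r$, and all maximizers lie in a ball of fixed radius.*

*(b) If $\mathcal T>1$, some $\theta$ with $\operatorname{rank}\mathbf C\le r$ satisfies $y_i\langle x_i,\theta\rangle>0$ for all $i$, and no maximizer exists.*

Since $\mathcal S$ is linear in $(\mu_1,\mu_2,\mu_3)$, the critical sample size is $n^*=n\mathcal T$. To leading order, it depends only on $m,q,p,r$ and the signal. Above it, Theorem 1(b) describes the maximum likelihood estimator. Keeping only the vector part and the schemes with $k=0$ gives $\mu_3/\min_t\mathbb E(tyG+Z)_-^2$, which is the criterion of Candès and Sur without intercept.

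### 4.4 Sketch of the proof of Theorem 1

Fix $s$ and write $\xi=\xi_s$. Then $\langle x_i,\theta(s,\sigma)\rangle=a_sG_i+g_i(\sigma)$, where $g_i$ is a centered Gaussian field with covariance $\xi(R)$, independent of $\omega_i=(G_i,y_i)$. Call $f(\omega,t)$ *smooth* if it is twice continuously differentiable in $t$, with $f,f',f''$ uniformly bounded. We replace the minimum over $\sigma$ by
$$
F_n=\frac1n\,\mathbb E\log\int\exp\Big(\sum_{i=1}^nf(\omega_i,g_i(\sigma))\Big)d\sigma ,
$$
where $d\sigma$ is the uniform probability measure.

A *path* is a nondecreasing function from $[0,1)$ to positive semidefinite matrices. A *step path* $c$ equals $c_b$ on $[\zeta_b,\zeta_{b+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$. Given a terminal covariance $c_{k+1}\succeq c_k$, define
$$
X_{k+1}=f,\qquad X_{b-1}(t)=\frac1{\zeta_b}\log\mathbb E_Z\,e^{\zeta_bX_b(t+(c_b-c_{b-1})^{1/2}Z)},\qquad \Psi_f(c)=\mathbb E\,X_0(c_0^{1/2}Z).
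$$
The last expectation includes $\omega$. For paths of the form $\xi\circ Q$, the terminal covariance is $\xi(\mathbf I)$.

A step path $Q$ is *interior* if $Q_k\prec\mathbf I$. In that case put $D_k=\mathbf I-Q_k$, $D_{b-1}=D_b+\zeta_b(Q_b-Q_{b-1})$, and
$$
S(Q)=\frac12\Big[\operatorname{tr}(D_0^{-1}Q_0)+\sum_{b=1}^k\frac1{\zeta_b}\log\frac{\det D_{b-1}}{\det D_b}+\log\det D_k\Big].
$$
Refining the grid changes neither $\Psi_f$ nor $S$.

**Proposition 1.** *For smooth $f$,*
$$
\lim_{n\to\infty}F_n=\mathcal F:=\inf_Q\Big\{\Psi_f(\xi\circ Q)+\sum_j\mu_jS(Q_j)\Big\},
$$
*where $Q=(Q_1,Q_2,Q_3)$ ranges over interior step paths.*

The two terms have the same origin. Adding an observation changes $nF_n$ by $\Psi_f$, evaluated at the path that describes the overlaps $R$. By rotation invariance, deleting a row of $\sigma_j$ amounts to adding a random linear equality constraint, and the value of $\Psi$ for that constraint is $-S$. This gives the lower bound. For the upper bound we add a linear field and maximize over its covariance. At the maximum, the actual overlap path dominates a given trial path, and $\Psi_f$ is monotone in this order. Theorem 1 follows by taking $f=-\beta l$ and letting $\beta\to\infty$.

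## 5 Application to Random Labels

With random labels, $n^*$ is the capacity of the class of rank-$r$ classifiers. Cover's count suggests $2r(m+q)$. Gordon's inequality gives the upper bound $2r(\sqrt m+\sqrt q)^2$, and the analogous bound is exact for convex cones. For square matrices these predictions are 2 and 4 observations per parameter.

**Theorem 3 (Capacity of low-rank classifiers).** *Let $\theta^*=0$, $p=0$ and $\mu_1=\mu_2=\mu$, so that $\mathcal T/(2r\mu)$ is the critical number of observations per parameter. For every $r$,*
$$
\frac{\mathcal T}{2r\mu}\le\frac{\log7}{2\log(4/3)}<3.39 .
$$
*For $r=1$,*
$$
\frac{\mathcal T}{2\mu}\ge2+\frac1{4\log2}>2.36 .
$$

In particular, the rank-one model can have no maximum likelihood estimator at sample sizes where a vector model with equally many parameters has one.

## 6 Summary

For Gaussian predictors and fixed rank, one variational formula gives the limiting risk of the ordinary, robust and logistic matrix regression estimators. It also gives the threshold at which the logistic estimator ceases to exist. The results concern global minimizers and do not show that projected gradient descent finds them. We have not evaluated the constant in Theorem 3 in closed form, and the entrywise $\ell_1$ penalty remains outside the theory.

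## A Appendix

Below, $C$ denotes constants independent of $n$. The symbol $\langle\cdot\rangle_H$ denotes the average over independent draws from the measure with density proportional to $e^H$.

### A.1 Two cited results

**Cascades** (Panchenko, 2013, Chapter 2; Mourrat, 2021). Let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle probability cascade with parameters $\zeta_1<\dots<\zeta_k$. Let $\alpha\wedge\alpha'$ be the depth of the last common ancestor of two leaves. Attach independent variables to the vertices of the tree, identically distributed at each depth. Let $X(\alpha)$ be a fixed function of the variables on the branch leading to $\alpha$. Apply the operations $\zeta_b^{-1}\log\mathbb E\exp(\zeta_b\,\cdot)$ to the variables at depths $b=k,\dots,1$, and suppose that the result $X_0$ is finite. Then, conditionally on the root variable:

- $\log\sum_\alpha v_\alpha e^{X(\alpha)}$ has mean $X_0$ and variance bounded in terms of $\zeta$ alone;
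- two draws from the weights proportional to $v_\alpha e^{X(\alpha)}$ satisfy $\Pr(\alpha\wedge\alpha'=b)=\zeta_{b+1}-\zeta_b$.

The variance bound holds because tilting the unnormalized cascade multiplies its total mass, in law, by $e^{X_0}$.

**Synchronization** (Panchenko, 2018, Theorem 3; Panchenko, 2013, Theorems 2.13, 2.14 and 2.17). Let $(\mathbf R_{\ell\ell'})_{\ell,\ell'\ge1}$ be a jointly exchangeable array of square blocks that is symmetric and positive semidefinite, with $\mathbf R_{\ell\ell}=\mathbf I$. Consider the kernels
$$
K(\mathbf R)=\prod_{i}w_i^T\mathbf R^{\circ d}w_i ,\tag{5}
$$
where the product is finite, the vectors $w_i$ are rational, and $\mathbf R^{\circ d}$ is an entrywise power. Suppose that the Ghirlanda–Guerra identities
$$
\mathbb E[\varphi K(\mathbf R_{1,\ell+1})]=\frac1\ell\,\mathbb E\varphi\ \mathbb EK(\mathbf R_{12})+\frac1\ell\sum_{\ell'=2}^\ell\mathbb E[\varphi K(\mathbf R_{1\ell'})]\tag{6}
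$$
hold for all such $K$, all $\ell\ge2$, and all bounded continuous functions $\varphi$ of the first $\ell\times\ell$ blocks.

Then $\mathbf R_{\ell\ell'}$ is almost surely a deterministic Lipschitz function of its trace, and this function is nondecreasing with positive semidefinite values. The law of the array of traces is determined continuously by the law of $\operatorname{tr}\mathbf R_{12}$. When that law has finite support, the off-diagonal traces are a nondecreasing function of $\alpha^\ell\wedge\alpha^{\ell'}$ for draws from a cascade.

### A.2 Three lemmas

**Lemma 1.** *Let $f$ be smooth, and consider scalar paths with a common terminal variance. Then $\Psi_f$ is Lipschitz in $L^1$, and hence extends to all such paths. If $\int_t^1c'\ge\int_t^1c$ for all $t$, then $\Psi_f(c')\le\Psi_f(c)$.*

*Proof.* Let $T$ be the result of one step of the recursion applied to $X$, with parameter $\zeta$ and variance $v$. Let $\tilde{\mathbb E}$ denote the Gaussian expectation tilted by $e^{\zeta X}$. Differentiation and integration by parts give
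$$
T'=\tilde{\mathbb E}X',\qquad 2\partial_vT=\tilde{\mathbb E}[X''+\zeta X'^2]=T''+\zeta T'^2 .
$$
Raising $c_b$ lengthens step $b$ and shortens step $b+1$. Therefore
$$
\frac{\partial\Psi_f}{\partial c_b}=-\frac12(\zeta_{b+1}-\zeta_b)\,\tilde{\mathbb E}X_b'^2 ,
$$
where the expectation is now along the whole tilted chain. This proves the Lipschitz bound.

Along that chain $X_b'$ is a martingale, so $\tilde{\mathbb E}X_b'^2$ is nonnegative and nondecreasing in $b$. Summation by parts shows that $\Psi_f$ is nonincreasing on the segment from $c$ to $c'$. For general paths, first average both over a fine common grid. ∎

For an interior step path $Q$, put $\kappa_b=\zeta_b^{-1}-\zeta_{b+1}^{-1}$ and $\psi(X)=\operatorname{tr}(X-\mathbf I)-\log\det X$. Downward induction on $b$ gives
$$
D_b=\mathbf I-\zeta_bQ_b-\int_{\zeta_b}^1Q\quad(b\ge0),\qquad \sum_{b'=b}^k\kappa_{b'}D_{b'}=\frac{D_b}{\zeta_b}-\mathbf I+Q_b\quad(b\ge1).\tag{7}
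$$
Substituting the case $b=1$ into the definition of $S$ yields
$$
2S(Q)=\psi(D_0^{-1})+\sum_{b=1}^k\kappa_b\,\psi(D_0^{-1}D_b),\tag{8}
$$
in which every term is nonnegative.

**Lemma 2.** *Let $Q$ be an interior step path with $k\ge1$, and let $h$ be any step path on the same grid. Let $Y(\alpha)$ have $N$ independent centered Gaussian rows with cross-covariance $h_{\alpha\wedge\alpha'}$. For $\sigma$ uniform among matrices with $N$ rows and orthonormal columns, put*
$$
\phi_N(h)=\frac1N\mathbb E\log\sum_\alpha v_\alpha\int e^{\sqrt N\langle Y(\alpha),\sigma\rangle}d\sigma .
$$
*Then, with $C$ independent of $h$ and $N$,*
$$
\phi_N(h)-\frac12\operatorname{tr}h_k\le S(Q)-\frac12\int_0^1\langle h,Q\rangle+\frac{C(1+\operatorname{tr}h_k)}{\sqrt N}.
$$

*Proof.* Set $\Lambda_0=D_0^{-1}$ and $\Lambda_b=\Lambda_{b-1}+\zeta_b(h_b-h_{b-1})$. Let $\Gamma$ be a standard Gaussian matrix of the same size as $\sigma$, and put
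$$
\mathcal G=\frac1N\mathbb E\log\sum_\alpha v_\alpha\,\mathbb E_\Gamma\exp\Big(\langle Y(\alpha),\Gamma\rangle-\frac12\langle\Lambda_k-\mathbf I,\Gamma^T\Gamma\rangle\Big).
$$
The cascade recursion separates over rows. Step $b$ turns the quadratic form $\frac12t^T\Lambda_b^{-1}t$ into $\frac12t^T\Lambda_{b-1}^{-1}t+\frac1{2\zeta_b}\log(\det\Lambda_b/\det\Lambda_{b-1})$. Hence
$$
2\mathcal G=\operatorname{tr}(D_0h_0)+\zeta_1^{-1}\log\det D_0+\sum_{b=1}^k\kappa_b\log\det\Lambda_b .
$$
Write $\Gamma=\sqrt N\sigma T^{1/2}$, where $T=\Gamma^T\Gamma/N$ is independent of $\sigma$. The event $\|T-\mathbf I\|\le C/\sqrt N$ has probability at least $1/2$. On it, Gaussian interpolation gives $|\phi_N(T^{1/2}hT^{1/2})-\phi_N(h)|\le C\operatorname{tr}h_k/\sqrt N$. Restricting to this event and applying Jensen's inequality in $T$, we obtain
$$
2\phi_N(h)\le2\mathcal G+\operatorname{tr}(\Lambda_k-\mathbf I)+C(1+\operatorname{tr}h_k)/\sqrt N .
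$$

Now use $\log\det\Lambda_b\le\operatorname{tr}(D_b\Lambda_b-\mathbf I)-\log\det D_b$. This bounds $2\mathcal G+\operatorname{tr}(\Lambda_k-\mathbf I-h_k)$ by an affine function of $h$. By (8), its constant term is $2S(Q)$. By (7), the coefficient of $h_0$ is $D_0-\mathbf I=-\int_0^1Q$, and the coefficient of $h_b-h_{b-1}$ is
$$
(\zeta_b-1)\mathbf I+\zeta_b\sum_{b'\ge b}\kappa_{b'}D_{b'}=-\int_{\zeta_b}^1Q .
$$
The linear part is therefore $-\int_0^1\langle h,Q\rangle$. ∎

For two configurations $(\sigma,\alpha)$ and $(\sigma',\alpha')$, let $\mathbf R=\operatorname{diag}(R_1,R_2,R_3,(\alpha\wedge\alpha')/k)$. The last entry is omitted when there is no cascade. Enumerate the kernels (5) as $K_1,K_2,\dots$, rescaled to be bounded by 1 and 1-Lipschitz. They are covariances with constant diagonal. Let $H_e$ be independent centered Gaussian fields with these covariances.

Given a random function $H^0$ independent of these fields, put
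$$
H=H^0+n^{2/5}\sum_{e\ge1}2^{-e}u_eH_e,\qquad u\in[0,3]^{\mathbb N}.\tag{9}
$$
Let $\hat F(u)=n^{-1}\log\sum_\alpha v_\alpha\int e^Hd\sigma$ and $F=\mathbb E\hat F$. Both are convex in $u$. Gaussian integration by parts gives
$$
|\partial_{u_e}F|\le C4^{-e}n^{-1/5},\tag{10}
$$
so the perturbation changes $F$ by $o(1)$. With $\delta=n^{-1/4}$ and only the coordinate $u_e$ displayed, define
$$
\Gamma_e(u)=F''(u_e)+\delta^{-2}\big[F(u_e+\delta)+F(u_e-\delta)-2F(u_e)\big].
$$

**Lemma 3.** *Suppose that $\operatorname{Var}\hat F\le C/n$ uniformly in $u$. Let $u=u(n)\in[1,2]^{\mathbb N}$ satisfy $\Gamma_e(u)\le4$ for all $e$. Then there are a subsequence, a path $\mathbf P\preceq\mathbf I$, and step paths $\mathbf P^\nu\preceq\mathbf I$ converging to $\mathbf P$ in $L^1$, with the following properties.*

*(a) Under $\mathbb E\langle\cdot\rangle_H$, $\mathbf R$ converges in law to $\mathbf P(t)$ with $t$ uniform on $[0,1)$.*

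*(b) Let $g$ be an independent centered Gaussian field of fixed dimension with covariance $c(\mathbf R)$, where $c$ is continuous and maps paths to paths. If $\varphi$ is continuous and $-C(1+|t|^2)\le\varphi(t)\le C$, then*
$$
\lim_n\mathbb E\log\langle e^{\varphi(g)}\rangle_H=\lim_\nu\Psi_\varphi(c\circ\mathbf P^\nu),
$$
*with terminal covariance $c(\mathbf I)$.*

*Proof.* We have $F''(u_e)=4^{-e}n^{-1/5}\,\mathbb E\langle(H_e-\langle H_e\rangle_H)^2\rangle_H\le4$. By convexity,
$$
\mathbb E|\hat F'(u_e)-F'(u_e)|\le4\delta+Cn^{-1/2}/\delta\le Cn^{-1/4}.
$$
Since $\hat F'(u_e)=2^{-e}n^{-3/5}\langle H_e\rangle_H$, these bounds give, for each $e$,
$$
\mathbb E\big\langle|H_e-\mathbb E\langle H_e\rangle_H|\big\rangle_H=O(n^{7/20})=o(n^{2/5}).
$$
Multiply $H_e$, evaluated at the first draw, by a bounded function of the overlaps, and integrate by parts. This gives (6) with error $o(1)$. Pass to a subsequence along which the overlap array converges in law, and apply synchronization. Composing the resulting function with the quantile function of $\operatorname{tr}\mathbf R_{12}$ defines $\mathbf P$ and proves (a).

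Discretizing that quantile function gives step paths $\mathbf P^\nu$ whose cascade arrays, with diagonal $\mathbf I$, have the same limit in law. Each moment of the bounded variable $\langle e^{\varphi(g)}\rangle_H$ is the expectation of a continuous function of finitely many overlaps. Thus this variable and its cascade counterparts have the same limit in law. Their logarithms are uniformly integrable, because Jensen's inequality places them between $-C(1+\langle|g|^2\rangle_H)$ and $C$. For the cascades, the expected logarithm is $\Psi_\varphi(c\circ\mathbf P^\nu)$. ∎

### A.3 Proof of Proposition 1: upper bound

Fix $\varepsilon>0$ and interior step paths $Q_j$ on a common grid with $k\ge1$. For $t\in[0,1]$ and step paths $h=(h_1,h_2,h_3)$ on this grid, take
$$
H^0=\sum_{i\le\mathrm{Poisson}(tn)}f(\omega_i,g_i(\sigma))+\sum_j\Big(\sqrt{N_j}\langle Y_j(\alpha),\sigma_j\rangle-\frac{N_j}2\operatorname{tr}h_{j,k}\Big),
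$$
with independent fields $Y_j$ as in Lemma 2. Define $F(t,h,u)$ through (9).

Each $K_e$ is a polynomial in $\alpha\wedge\alpha'$ whose coefficients are covariances in $\sigma$. Hence $H_e$ is a sum of independent fields along the branch to $\alpha$, and the cascade facts apply with the observations placed at the root. The conditional mean of $n\hat F$ changes by $O(1)$ when one observation is added. For bounded $h$, it is $O(\sqrt n)$-Lipschitz in the Gaussian variables that generate $Y_j$ and $H_e$ at the root. The Poisson and Gaussian Poincaré inequalities then give $\operatorname{Var}\hat F\le C/n$.

On $u\in[1,2]^{\mathbb N}$, consider
$$
J=F(t,h,u)+\sum_j\frac{N_j}n\Big[\frac12\int_0^1\langle h_j,Q_j\rangle-S(Q_j)\Big]-t\big[\Psi_f(\xi\circ Q)+\varepsilon\big]-\sum_e2^{-e}\big(u_e-\tfrac32\big)^2 .
$$
Apply Lemma 2 with the paths $Q_j+\varepsilon'\mathbf I$, for a small $\varepsilon'>0$. Since $f$ is bounded, this gives $J\le C-C^{-1}\sum_j\operatorname{tr}h_{j,k}$ for large $n$. Therefore $J$ has a maximizer $(t_n,h_n,u_n)$ with $h_n$ bounded.

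We claim that $t_n=0$ for all large $n$. Suppose instead that $t_n>0$ along a subsequence. Then $\partial_tJ\ge0$ at the maximizer, that is,
$$
\mathbb E\log\langle e^{f(\omega,g(\sigma))}\rangle_H\ge\Psi_f(\xi\circ Q)+\varepsilon,\tag{11}
$$
where $(\omega,g)$ is a new observation. By (10), all coordinates of $u_n$ are within $Cn^{-1/5}$ of $3/2$. Maximality in $u_e$ therefore gives $\Gamma_e(u_n)\le4$, and Lemma 3 applies. Let $P=(P_1,P_2,P_3)$ be the first three blocks of $\mathbf P$. Because the law of $\alpha\wedge\alpha'$ is unchanged by tilting, the last block equals $b/k$ on $[\zeta_b,\zeta_{b+1})$.

For any $B\succeq0$, we may move $h_j$ in the direction $B\,\mathbf 1_{[\zeta_b,1)}$. The derivative of $F$ in this direction is
$$
-\frac{N_j}{2n}\,\mathbb E\big\langle\langle B,R_j\rangle\,\mathbf 1\{\alpha\wedge\alpha'\ge b\}\big\rangle_H .
$$
The derivative of $J$ is nonpositive. Passing to the limit gives
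$$
\int_t^1(P_j-Q_j)\succeq0\tag{12}
$$
at the grid points. Between grid points the left side is concave in $t$, so (12) holds for all $t$.

Integration by parts now gives $\int_t^1\langle B(\cdot),P_j-Q_j\rangle\ge0$ for every bounded path $B(\cdot)$. By (2), $\xi$ is affine in each $R_j$, and its gradient in $R_j$ is a path when the other arguments are paths. Replacing $Q_j$ by $P_j$ one index at a time gives $\int_t^1\xi\circ P\ge\int_t^1\xi\circ Q$ for all $t$. By Lemmas 3 and 1, the left side of (11) converges to $\Psi_f(\xi\circ P)\le\Psi_f(\xi\circ Q)$. This contradiction proves the claim.

At $t=0$, Lemma 2 and (10) give $J\le o(1)$. Hence $J\le o(1)$ also at $t=1$, $h=0$, $u\equiv3/2$, where $F=F_n+o(1)$. Thus
$$
\limsup_nF_n\le\Psi_f(\xi\circ Q)+\sum_j\mu_jS(Q_j)+\varepsilon .\qquad\blacksquare
$$

### A.4 Proof of Proposition 1: lower bound

No cascade is used here. Let $\mathcal A(n',N')$ be the expected logarithm of the integral with $n'$ observations and dimensions $N'=(N_j')$. It includes the perturbation (9), whose factor $n^{2/5}$ is kept fixed.

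Fix $\varepsilon\in(0,1)$ and a large integer $L$. Put $i^*=\lfloor n/L\rfloor$, $n^i=\lfloor in/i^*\rfloor$ and $N^i_j=\lfloor iN_j/i^*\rfloor$ for $\varepsilon i^*\le i\le i^*$. For large $n$, the increments $d_0=n^{i+1}-n^i$ and $d_j=N_j^{i+1}-N_j^i$ are within 2 of $L$ and $\mu_jL$, respectively. Let $H$ refer to the system $(n^i,N^{i+1})$.

*Deleting rows.* Write
$$
\sigma_j=\begin{pmatrix}\sigma_j'\,(\mathbf I-\tau_j^T\tau_j/N_j^{i+1})^{1/2}\\ \tau_j/(N_j^{i+1})^{1/2}\end{pmatrix},\qquad \tau_j\in\mathbb R^{d_j\times r_j}.
$$
Under $d\sigma$, the matrix $\sigma_j'$ is uniform and independent of $\tau_j$, and $\tau=(\tau_j)$ is asymptotically standard Gaussian.

Let $\mathcal Z(\tau)=\int e^Hd\sigma'$. For fixed $\tau$, the overlaps of the $\sigma_j$ differ from those of the $\sigma'_j$ by $O(|\tau|^2/n^i)$. Since $f$ is smooth, Gaussian interpolation gives
$$
|\mathbb E\log\mathcal Z(\tau)-\mathcal A(n^i,N^i)|\le C|\tau|^2
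$$
for large $n$, with $C$ independent of $\varepsilon$ and $L$.

Put $w=\exp(-|\tau|^2/(2\varepsilon))$. Under the probability measure proportional to $w\,d\sigma$, the mean of $|\tau|^2$ is at most $CL\varepsilon$ for large $n$. Jensen's inequality for the law of $\tau$ under this measure gives
$$
\mathcal A(n^i,N^{i+1})+\mathbb E\log\langle w\rangle_H\ge\log\int w\,d\sigma+\mathcal A(n^i,N^i)-CL\varepsilon .
$$
Adding $d_0$ new observations, we conclude that
$$
\mathcal A(n^{i+1},N^{i+1})-\mathcal A(n^i,N^i)\ge\mathcal C_i(u)-CL\varepsilon,\tag{13}
$$
where
$$
\mathcal C_i(u)=\mathbb E\log\Big\langle\exp\sum_{\text{new}}f(\omega,g(\sigma))\Big\rangle_H-\mathbb E\log\langle w\rangle_H+\log\int w\,d\sigma .
$$
This quantity is bounded in terms of $L$ and $\varepsilon$.

*Choosing the perturbation.* Let $u$ be uniform on $[1,2]^{\mathbb N}$. Convexity and (10) give $\mathbb E_u\sum_e\Gamma_e(u)\le Cn^{-1/5}$. Choose $i$ to minimize $\mathbb E_u\mathcal C_i$. By Markov's inequality and the boundedness of $\mathcal C_i$, some $u$ satisfies both $\sum_e\Gamma_e(u)\le1$ and $\mathcal C_i(u)\le\mathbb E_u\mathcal C_i+o(1)$. The variance condition of Lemma 3 follows from bounded differences and the Gaussian Poincaré inequality. Within any subsequence, pass to one along which the increments are constant and Lemma 3 holds.

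*Evaluating the limit.* The law of $H$ is invariant under rotations of each $\sigma_j$. We may therefore replace $\tau_j$ by $(N_j^{i+1})^{1/2}O_j^T\sigma_j$, where $O_j$ is an independent uniform $d_j$-frame. For any fixed number of configurations, the rows of this matrix are asymptotically independent Gaussian fields with covariance $R_j$, uniformly in the configurations. Their fourth moments are bounded. The moment argument of Lemma 3(b) thus applies to $w$.

Let $P$ be a step path of size $r_j$, with terminal covariance $\mathbf I$, and let $\varphi(t)=-|t|^2/(2\varepsilon)$. In the recursion, the quadratic part of $X_b$ is $-\frac12t^T(D_b+\varepsilon\mathbf I)^{-1}t$. The matrices $(D_b+\varepsilon\mathbf I)/(1+\varepsilon)$ are those attached to the interior path $P/(1+\varepsilon)$. Collecting the determinants gives
$$
\Psi_\varphi(P)=-S\Big(\frac P{1+\varepsilon}\Big)+\frac{r_j}2\log\frac\varepsilon{1+\varepsilon}.
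$$
Also $\log\int w\,d\sigma\to\sum_j\frac{d_jr_j}2\log\frac\varepsilon{1+\varepsilon}$, and $\Psi$ is additive over independent coordinates. Hence
$$
\lim_n\mathcal C_i(u)=\lim_\nu\Big[d_0\Psi_f(\xi\circ P^\nu)+\sum_jd_jS\Big(\frac{P_j^\nu}{1+\varepsilon}\Big)\Big]\ge L\mathcal F-CL\varepsilon-C/\varepsilon .
$$
Here Lemma 1 was used to replace $P^\nu$ by $P^\nu/(1+\varepsilon)$ in $\Psi_f$. The rounding errors were bounded using $0\le S(P_j^\nu/(1+\varepsilon))\le r_j/(2\varepsilon)$.

Average (13) over $u$ and sum over $i$. The initial value of $\mathcal A$ is at least $-C\varepsilon n$, so $\liminf F_n\ge\mathcal F-C\varepsilon-C/(\varepsilon L)$. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 1

The covering argument of Candès and Plan (2011) shows that, with probability tending to one,
$$
\frac1n\sum_i\langle x_i,\theta\rangle^2\le C\|\theta\|^2\quad\text{whenever }\operatorname{rank}\mathbf C\le2r.\tag{14}
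$$
On this event, $M_n$ (or $\sqrt{M_n}$ if $l=l_0^2$) is Lipschitz on bounded sets, uniformly in $n$. It therefore suffices to prove convergence for fixed $s$. Part (b) follows from part (a) by compactness.

*Step 1: smooth losses.* Take $f=-\beta\,l(y,a_sG+t)$, and let $\mathcal F_\beta$ be the limit in Proposition 1. Every ball of radius $\varepsilon$ has $d\sigma$-measure at least $(\varepsilon/C)^{Cn}$. Together with (14), this gives
$$
M_n(s)\le-\frac1{\beta n}\log\int e^{\sum_if}d\sigma\le M_n(s)+C\varepsilon+\frac C\beta\log\frac C\varepsilon .
$$
The middle term concentrates, by bounded differences. It remains to prove that $-\mathcal F_\beta/\beta\to M(s)$.

Given a scheme, set $\zeta_b=\eta_b/\beta$ and
$$
Q^\beta_{j,b}=(\mathbf I-\Delta_j/\beta)^{1/2}Q_{j,b}(\mathbf I-\Delta_j/\beta)^{1/2}.
$$
Then $\beta^{-1}\sum_j\mu_jS(Q_j^\beta)\to\mathcal S(\pi)$ and $\beta[\xi(\mathbf I)-\xi(Q^\beta_k)]\to\chi$. By Laplace's method, the last step of the recursion produces the minimum in (3). Hence
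$$
-\beta^{-1}\Psi_f(\xi\circ Q^\beta)\to\mathcal W_s(\pi),\tag{15}
$$
and $\liminf_\beta(-\mathcal F_\beta/\beta)\ge M(s)$.

Conversely, let $Q$ attain $\mathcal F_\beta$ up to an error of 1. Since $l$ is bounded, $S(Q_j)\le C\beta$. By (8), this implies $\log\det D_{j,0}\ge-C\log\beta$ for large $\beta$. Form a scheme $\pi$ with $k+1$ steps by taking $\eta_b=\beta\zeta_b$, $Q_{j,k+1}=\mathbf I$ and $\Delta_j=\varepsilon\mathbf I$. The minimum in (3) is at least $l-C\varepsilon$, so
$$
\mathcal W_s(\pi)\ge-\beta^{-1}\Psi_f(\xi\circ Q)-C\varepsilon .
$$
Let $D_b$ be the matrices of the path $Q_j$, and put $E_b=D_b+(\varepsilon/\beta)\mathbf I$. The $j$th bracket in $\mathcal S(\pi)$, multiplied by $\beta$, equals
$$
\operatorname{tr}(E_0^{-1}Q_{j,0})+\sum_{b=1}^k(\zeta_b^{-1}-1)\log\frac{\det E_{b-1}}{\det E_b}+\log\det(\beta E_0/\varepsilon).
$$
The first two terms are nonincreasing in $\varepsilon$, and at $\varepsilon=0$ their sum is $2S(Q_j)-\log\det D_0$. Therefore
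$$
\mathcal S(\pi)\le\beta^{-1}\sum_j\mu_jS(Q_j)+C\beta^{-1}\log(\beta/\varepsilon).
$$
Letting $\beta\to\infty$ and then $\varepsilon\to0$ gives $\limsup_\beta(-\mathcal F_\beta/\beta)\le M(s)$.

*Step 2: Lipschitz losses.* Both $M_n$ and $M$ are 1-Lipschitz in $l$ for the supremum norm, so smoothing covers bounded Lipschitz losses.

If continuous nonnegative losses increase to $l$, then the functions in (3) increase to those for $l$, and hence so does the supremum in (4). Apply this to $\min(l,T)$. If $L$ is the Lipschitz constant, then
$$
(l(y,t)-T)_+\le(l(y,0)-T/2)_++2L^2t^2/T .
$$
By (14), the effect of the truncation on $M_n(s)$ vanishes as $n\to\infty$ and then $T\to\infty$.

*Step 3: squared losses.* For $l=l_0^2$, use $l_T=l_0^2-(l_0-T)_+^2$. This loss is Lipschitz, increases to $l$, and is a strictly increasing function of $l_0$.

Let $\hat\sigma$ minimize the $l_T$-risk, and let $\hat\sigma^{(i)}$ minimize it without observation $i$. The two optimality conditions show that the loss of observation $i$ at $\hat\sigma$ is at most its loss at $\hat\sigma^{(i)}$. Moreover, $\hat\sigma^{(i)}$ is independent of that observation. The expected difference between the minima for $l$ and $l_T$ is therefore at most
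$$
\mathbb E\big(l_0(y,a_sG+\xi(\mathbf I)^{1/2}Z)-T\big)_+^2 ,
$$
which tends to zero as $T\to\infty$. ∎

### A.6 Proof of Theorem 2

Let $l$ satisfy Assumption 3 and vanish exactly on $\{yt\ge\tau\}$. Let $c\pi$ be the scheme obtained by multiplying all $\eta_b$ and $\Delta_j$ by $c$. Then $c\,\mathcal S(c\pi)=\mathcal S(\pi)$. Also, $c\,\mathcal W_s(c\pi)$ is the value of $\mathcal W_s(\pi)$ for the loss $cl$, which increases to $\mathcal W^\tau_s(\pi)$ as $c\to\infty$. Thus
$$
M(s)>0\iff\mathcal W_s^\tau(\pi)>\mathcal S(\pi)\ \text{ for some }\pi.\tag{16}
$$

*Part (a).* Apply (16) to the loss $(yt)_-$. Since $\mathcal T<1$, the continuous function $M$ is positive on the compact set $\mathcal K$. By Theorem 1 and homogeneity, with probability tending to one,
$$
\frac1n\sum_i(y_i\langle x_i,\theta\rangle)_-\ge\|\theta\|/C\quad\text{for all feasible }\theta .
$$
The logistic loss dominates $(yt)_-$ and equals $\log2$ at $\theta=0$. The feasible set is closed. Hence the minimum is attained, and only within $\|\theta\|\le C\log2$.

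*Part (b).* Choose $s\in\mathcal K$ and $\varepsilon>0$ such that $\mathcal S\ge(1+\varepsilon)\mathcal W^0_s$ for all schemes. Then $\chi>0$, since otherwise $\xi_s$ would be constant and $\mathcal W_s^0$ infinite. We first create a margin and then remove the remaining errors.

*Step 1: a margin.* Let $\Phi_b$ be the functions for $\tau=0$. Put $v_b=\rho_b-\rho_{b-1}$ and $\chi_b=\chi+\sum_{b'>b}\eta_{b'}v_{b'}$. For $\vartheta\in(0,1)$ and $d\in\mathbb R$, we claim that
$$
\Phi_b(t+d)\le\frac{\Phi_b(t)}\vartheta+\frac{d^2}{2(1-\vartheta)\chi_b},\qquad
\Phi_b(t)\ge\frac{\mathbb E_Z\big(y(t+\sqrt{\rho_k-\rho_b}\,Z)\big)_-^2}{2\chi_b}.\tag{17}
$$
Both inequalities hold for $b=k$, and steps with $v_b=0$ change nothing.

For the first, a Gaussian change of measure and Hölder's inequality give
$$
-\frac1{\eta_b}\log\mathbb E\,e^{-\eta_b\Phi_b(t+d'+\sqrt{v_b}Z)/\vartheta}\le\frac{\Phi_{b-1}(t)}\vartheta+\frac{d'^2}{2(1-\vartheta)\eta_bv_b}.
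$$
Apply the induction hypothesis to the shift $d-d'$, and minimize over $d'$.

For the second, use the Gibbs variational principle and Talagrand's (1996) inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian law. They give
$$
\Phi_{b-1}(t)\ge\mathbb E\inf_d\Big\{\Phi_b(t+\sqrt{v_b}Z+d)+\frac{d^2}{2\eta_bv_b}\Big\}.
$$
Insert the induction hypothesis and move the infimum inside its expectation. This proves (17).

The second inequality gives $\mathcal W_s^0\ge c_s/(2\chi_0)$, where $c_s=\mathbb E(y\langle x,\theta\rangle)_-^2>0$ does not depend on the scheme. The functions for margin $\tau$ are $\Phi_b(t-y\tau)$. Taking $\vartheta=1-\tau$ in the first inequality, we get
$$
\mathcal W_s^\tau(\pi)\le\Big(\frac1{1-\tau}+\frac\tau{c_s}\Big)\mathcal W_s^0(\pi)\quad\text{for all }\pi .
$$
Hence there are $\tau,\kappa>0$ such that $\mathcal W^\tau_s\le(1-\kappa)\mathcal S$ for all schemes.

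*Step 2: exact separation.* Set aside the last $\lfloor\kappa m\rfloor$ rows of every $\mathbf X_i$. Apply (16) and Theorem 1 to the remaining data, with the loss $(\tau-yt)_+^2$. We obtain a parameter $\theta$ whose margins $t_i=y_i\langle x_i,\theta\rangle$ satisfy
$$
\sum_i(\tau-t_i)_+^2=o_P(n).
$$
Let $\mathbf v$ be the first column of its factor $V$. Filling the unused rows of $\mathbf C$ with $w\mathbf v^T$ keeps the rank at most $r$. It adds $\Gamma w$ to the margins, where $\Gamma$ is an $n\times\lfloor\kappa m\rfloor$ standard Gaussian matrix independent of $(t_i)$.

Put $c_i=\tau/2-t_i$. By the minimax theorem, some $\|w\|\le\delta$ satisfies $\Gamma w\ge c$ provided that
$$
\min_{u\ge0,\ \|u\|=1}\big\{\delta\|\Gamma^Tu\|-\langle u,c\rangle\big\}\ge0 .
$$
By Gordon's inequality, the conditional mean of this minimum is at least $\delta\,\mathbb E\|Z'\|-\mathbb E\|(\delta Z''+c)_+\|$. Here $Z'$ and $Z''$ are standard Gaussian vectors of dimensions $\lfloor\kappa m\rfloor$ and $n$. This lower bound is at least
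$$
\delta\sqrt n\,\Big[\sqrt{\kappa\mu_1}-\big(\mathbb E(Z-\tau/(2\delta))_+^2\big)^{1/2}\Big]-o_P(\sqrt n).
$$
The bracket is positive for small $\delta$. The minimum is $\delta$-Lipschitz in $\Gamma$, so it is positive with probability tending to one.

All margins are then at least $\tau/2$. Scaling this parameter drives the logistic risk to zero, a value that is never attained. ∎

### A.7 Proof of Theorem 3

*Upper bound.* Take $k=1$, $Q_{j,0}=0$, $\Delta_j=\mathbf I$ and $\eta_1=6$. For every $s\in\mathcal K$ we have $\rho_0=0$, $\rho_1=1$ and $\chi=2$. Hence
$$
\mathcal S=\frac{r\mu\log7}6,\qquad \mathcal W^0_s=-\frac16\log\mathbb E\,e^{-3Z_-^2/2}=\frac{\log(4/3)}6 .
$$

*Lower bound.* For $r=1$ we have $\xi_s(R)=R_1R_2$. Write $\mathcal W=\mathcal W^0_s$. Comparisons given by Lemma 1 transfer to $\mathcal W$: apply (15) to multiples of a smooth loss vanishing exactly on $\{yt\ge0\}$, and let the multiple tend to infinity.

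We first reduce to symmetric schemes. As in (8), each bracket in $\mathcal S$ equals
$$
D_0^{-1}+\sum_b\kappa_b\,\psi(D_b/D_0),
$$
where now $\kappa_b=\eta_b^{-1}-\eta_{b+1}^{-1}$ and $\eta_{k+1}=\infty$. Along a segment in $(Q,\Delta)$, put $u_b=\dot D_b/D_b$ and $z_b=D_b/D_0$. The second derivative of the bracket is
$$
\frac{2u_0^2}{D_0}+\sum_b\kappa_b\big[(u_b-z_bu_0)^2-(1-z_b)^2u_0^2\big].
$$
Since $0\le1-z_b\le\min(1,\eta_b/D_0)$, we have
$$
\sum_b\kappa_b(1-z_b)^2\le\int_0^\infty\min(1,\eta/D_0)^2\,\frac{d\eta}{\eta^2}=\frac2{D_0}.
$$
The bracket is therefore convex. Replacing $(Q_1,\Delta_1)$ and $(Q_2,\Delta_2)$ by their average does not increase $\mathcal S$. It also raises the path $\xi\circ Q^\beta$ pointwise, so by Lemma 1 it does not decrease $\mathcal W$.

Now take a symmetric scheme. Let $\eta(t)=\eta_b$ on $(Q_{b-1},Q_b]$ and $\eta(t)=0$ on $[0,Q_0]$. Define
$$
D(t)=\Delta+\int_t^1\eta,\qquad \tilde D(t)=2\Delta+\int_t^12u\,\eta(u)\,du=2tD(t)+2\int_t^1D .
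$$
Then $\mathcal S=\mu\int_0^1dt/D(t)$. We bound $\mathcal W$ in two ways.

First, consider an auxiliary model with random labels and $\mu_3>1/2$, and the profile with $\mathbf C=0$, $A_3=0$, $B_3=1$. By Cover's the
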